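# A Short Analysis of the Relaxed Incremental Push-Relabel Algorithm, with a Bound Linear in the Number of Adaptations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Prasanna showed that their Relaxed Incremental Push-Relabel (RIPR) algorithm computes a maximum relaxed flow in $O(n^2\cdot|V|^2\cdot|E|)$ basic operations, where $n$ counts the adaptations to capacity changes. We give a short, self-contained proof of this theorem. One pigeonhole lemma yields both optimality and the bound on node heights, and one potential function pays for every push. The proof also improves the bound to $12(n+1)|V|^2|E|$. As in the original proof, operations are atomic, and an adaptation that raises the source saturates all residual links leaving it.

## 1 Introduction

Data gathering in an energy-constrained sensor network can be modeled as a flow problem whose capacities vary over time. Hong and Prasanna [6] designed the RIPR algorithm for this setting. It runs the Push-Relabel algorithm of Goldberg and Tarjan [5] and responds to a capacity change by raising the source, while all other nodes keep their heights. The main theorem of [6] (Theorem 2 there) states that RIPR reaches a maximum relaxed flow in $O(n^2\cdot|V|^2\cdot|E|)$ basic operations. Simulations in [6] suggested a linear dependence on $n$, and a better bound was left open.

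The proof in [6] takes ten lemmas and a corollary. It constructs residual paths, combines height inequalities along three kinds of paths, and uses a nested induction. It then counts relabels, saturating pushes and non-saturating pushes separately, following [5]. In [7], the same authors apply an adaptive algorithm for the relaxed problem to task allocation. We have seen only the abstract of [7], so our comparison is with [6]. In [8] and [9], capacity changes are handled by recomputing or lowering heights, which leads to different algorithms.

Our proof has four short lemmas and uses no paths. It rests on two observations.

- Just below any node that is at least as high as the source, some height is unoccupied, and the nodes above that height form a saturated cut. Applied to the source, this proves optimality. Applied to a node that has climbed too far, it gives a contradiction.
- A single potential decreases at every push, whether saturating or not. It depends only on the order of the heights, which removes the second factor of $n$.

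Both observations have precedents. Unoccupied heights underlie the gap heuristic [3] and the stopping rules in [4], and the resulting saturated cut appears as Lemma 2 of [2]. Cheriyan and Mehlhorn [1] analyzed the highest-level rule by weighting each active node by the number of nodes no higher than it. Our invariants are close to Lemma 4 and Corollary 1 of [6]. What we add is one cut lemma that replaces all the path arguments, and a weighting in the manner of [1] that covers links as well as active nodes. No result from these papers is assumed.

Section 2 states the problem. Section 3 gives the algorithm and explains how we read the pseudocode of [6]. The proof is in Section 4, and Section 5 concludes.

## 2 The Relaxed Flow Maximization Problem

Let $G(V,E)$ be a directed graph without loops, with source $s$ and sink $r\ne s$, and let $N=|V|$. Each link $(u,v)\in E$ has a real capacity $c_{uv}\ge0$, and all other pairs have capacity $0$. For a function $f:V\times V\to\mathbb R$, the *excess* of $u$ is $e(u)=\sum_{v\in V}f(v,u)$. The problem of [6, Section 4.2] is the following.

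**Given:** $G(V,E)$, $s$, $r$ and the capacities.

**Maximize:** $|f|=\sum_{v\in V}f(s,v)$

**Subject to:**

$$
\begin{array}{lll}
f(u,v)=-f(v,u) & \text{for } u,v\in V & (1)\\
f(u,v)\le c_{uv} & \text{for } u,v\in V & (2)\\
e(u)\le 0 & \text{for } u\in V-\{s,r\} & (3)
\end{array}
$$

A function satisfying (1) and (2) is a *pre-flow*. If it also satisfies (3), it is a *relaxed flow*. By (1), $|f|=-e(s)$.

A pair $(u,v)$ is *residual* if $f(u,v)<c_{uv}$, and *saturated* otherwise. Let $\deg(u)$ be the number of nodes joined to $u$ by a link in either direction, so that $\sum_u\deg(u)\le2|E|$. If $u$ and $v$ are not joined, then (1) and (2) force $f(u,v)=0$. Hence at most $\deg(u)$ residual pairs leave $u$.

A node $u\notin\{s,r\}$ is *active* if $e(u)>0$. An active node $u$ has $f(u,v)<0$ for some $v$, so a residual pair leaves it and $\deg(u)\ge1$.

For $S\subseteq V$, let $c(S)=\sum_{u\in S,\,v\notin S}c_{uv}$. Flow between nodes of $S$ cancels by (1), so every pre-flow satisfies

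$$
-\sum_{u\in S}e(u)=\sum_{u\in S,\,v\notin S}f(u,v)\le c(S), \tag{4}
$$

with equality when all pairs leaving $S$ are saturated.

## 3 The RIPR Algorithm

### 3.1 The Algorithm

The algorithm maintains a pre-flow $f$ and an integer *height* $h(u)$ for each node. Every assignment to $f(u,v)$ also sets $f(v,u)=-f(u,v)$. Fix an integer $\Delta$ with $2N\le\Delta\le3N$.

1. *Initialization.* Set $h(s)=N$ and $h(u)=0$ for $u\ne s$. Set $f=0$, and then $f(s,w)=c_{sw}$ for all $w\in V$.

2. *Basic operations* at an active node $u$.

   - $Push(u,v)$ applies if $(u,v)$ is residual and $h(v)<h(u)$. It increases $f(u,v)$ by $\min(e(u),\,c_{uv}-f(u,v))$.
   - $Relabel(u)$ applies if no push from $u$ applies. It sets $h(u)=1+\min\{h(v):(u,v)\text{ is residual}\}$.

3. *Adaptation*, when the capacity of a link $(u,v)$ changes.

   - If $(u,v)$ was residual and $f(u,v)$ does not exceed the new capacity, then $f$ and $h$ are left alone. We call this adaptation *idle*.
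   - Otherwise, reduce $f(u,v)$ to the new capacity if it exceeds it. Then set $f(s,w)=c_{sw}$ for all $w\in V$, and increase $h(s)$ by $\Delta$.

Operations are atomic and may occur in any order. In particular, a capacity may change while nodes are still active. We call the initialization and each non-idle adaptation a *reset*.

The following facts are immediate from the definitions. Every operation leaves $f$ a pre-flow. Some basic operation applies at every active node. $Relabel(u)$ raises $h(u)$ by at least $1$. We always have $h(r)=0$ and $h(s)\ge N$. An idle adaptation creates no residual pair.

### 3.2 Relationship to the Original Description

Idle adaptations are cases (a) and (c) of [6], and the others are cases (b) and (d). The pseudocode of [6] raises the source by $3N$, while its proofs use $2N$. Our range for $\Delta$ covers both. Defining $e$ from $f$ and enforcing (1) removes some misprints in the printed updates.

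The printed adaptation refills only the links from $s$ to its successors. However, the proof of Lemma 5 in [6] assumes that every pair $(s,w)$ is saturated after the adaptation, and we follow that proof. The two versions coincide if no link enters $s$.

In general, the version assumed in the proof is needed. Take $V=\{s,p,q,r\}$ with $c_{sp}=c_{pq}=2$ and $c_{qs}=c_{qr}=1$. One unit reaches $r$. The other can move back and forth between $p$ and $q$ until both have height $5$, and then go from $q$ to $s$. Now raise $c_{qr}$ to $2$. Refilling only $(s,p)$ activates no node, so the value stays at $1$ although the optimum is $2$.

## 4 Correctness and Complexity

Call a node $u$ *high* if $h(u)>h(s)-N$. The source is always high and the sink never is. We will show that three conditions always hold:

- **(A)** If $u$ is high and $(u,v)$ is residual, then $h(u)\le h(v)+1$.
- **(B)** If $u\ne s$ is high, then $e(u)\ge0$.
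- **(C)** $h(u)<h(s)+N$ for every node $u$.

Intuitively, (A) and (B) are the usual Push-Relabel invariants, required only of high nodes. A reset may disturb the flow, but it lifts $s$ so far that no other node remains high.

**Lemma 1.** *Suppose that (A) holds and $h(x)\ge h(s)$. Then there is a set $S$ containing $x$ such that $h(u)>h(x)-N$ for all $u\in S$, and $-\sum_{u\in S}e(u)=c(S)$.*

**Proof:** The $N-1$ integers strictly between $h(x)-N$ and $h(x)$ are positive, so none of them is the height of $x$ or of $r$. There are only $N-2$ other nodes. Hence one of these integers, say $k$, is the height of no node.

Let $S=\{u:h(u)>k\}$. If $u\in S$ and $v\notin S$, then $u$ is high and $h(u)\ge h(v)+2$, so $(u,v)$ is saturated by (A). Thus (4) holds with equality. □

**Lemma 2.** *Conditions (A), (B) and (C) hold after every operation.*

**Proof:** We use induction on the number of operations. An idle adaptation changes neither $f$ nor $h$ and creates no residual pair, so it preserves the conditions. Three cases remain.

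- *Reset.* Afterwards, $h(u)\le h(s)-N$ for all $u\ne s$. This is clear for the initialization, and for an adaptation it follows from (C) and $\Delta\ge2N$. So $s$ is the only high node, and no residual pair leaves it. All three conditions hold.

- *$Push(u,v)$.* Heights do not change. Only the excess of $u$ decreases, and it stays nonnegative. The only pair that can become residual is $(v,u)$, and $h(v)<h(u)$.

- *$Relabel(x)$.* The node $x$ satisfies (A) by the choice of its new height, and (B) because it is active. Raising $x$ cannot violate any condition at another node. Now suppose $h(x)\ge h(s)+N$. Lemma 1 gives a set $S\ni x$ whose nodes are all strictly higher than $s$. By (B),
$$0<e(x)\le\sum_{u\in S}e(u)=-c(S)\le0,$$
which is a contradiction. So (C) holds as well. □

**Lemma 3.** *Whenever no node is active, $f$ is a maximum relaxed flow for the current capacities.*

**Proof:** Since no node is active, $f$ satisfies (3). Apply Lemma 1 with $x=s$. The set $S$ consists of high nodes, so $r\notin S$. By (B) and (3), $e(u)=0$ for $u\in S-\{s\}$. Hence $|f|=-e(s)=c(S)$.

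For any relaxed flow $f'$ with excess $e'$, (3) and (4) give
$$|f'|=-e'(s)\le-\sum_{u\in S}e'(u)\le c(S)=|f|.\qquad\square$$

**Lemma 4.** *An execution with at most $n$ adaptations contains at most $12(n+1)N^2|E|$ basic operations.*

**Proof:** Let $H=3(n+1)N$. By (C), all heights stay below $2N+n\Delta\le H$, so each node is relabeled at most $H$ times. Only nodes of positive degree are relabeled, so there are at most $2H|E|$ relabels.

To count pushes, let $b(u)$ be the number of nodes strictly lower than $u$. Let $t(u)$ be the number of residual pairs $(u,v)$ with $h(v)<h(u)$, plus $1$ if $u$ is active. Define

$$\Phi=\sum_{u\in V}b(u)\,t(u).$$

Since an active node has positive degree, $t(u)\le2\deg(u)$. So the term of $u$ lies between $0$ and $2(N-1)\deg(u)$.

- *$Push(u,v)$ decreases $\Phi$ by at least $1$.* The push saturates $(u,v)$ or makes $u$ inactive, so $t(u)$ falls by at least $1$. It may activate $v$, but the pair $(v,u)$ is not counted in $t(v)$, so $t(v)$ rises by at most $1$. No other value of $t$, and no value of $b$, changes. Finally, $b(u)>b(v)$ because $h(u)>h(v)$.

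- *$Relabel(u)$ increases $\Phi$ by at most $2(N-1)\deg(u)$.* The flow is unchanged, and for $w\ne u$ the set of nodes lower than $w$ can only shrink. So only the term of $u$ can grow.

- *A reset leaves $\Phi\le4(N-1)|E|$, and an idle adaptation does not increase $\Phi$.*

Since $\Phi\ge0$ and there are at most $n+1$ resets, including the initialization, the number of pushes is at most

$$H\sum_{u\in V}2(N-1)\deg(u)+4(n+1)(N-1)|E|\le4(N-1)(H+n+1)|E|.$$

Adding the relabels gives at most $(n+1)(12N^2-2N-4)|E|$ basic operations. □

**Theorem 1.** *Consider the RIPR algorithm of Section 3.1, with nonnegative real capacities, $2|V|\le\Delta\le3|V|$, and atomic operations in any order. An execution with $n\ge0$ adaptations performs at most $12(n+1)|V|^2|E|$ basic operations in total. Whenever no basic operation applies, $f$ is a maximum relaxed flow for the current capacities.*

**Proof:** The bound is Lemma 4. If no basic operation applies, then no node is active, and Lemma 3 gives optimality. □

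For $n\ge1$, the bound is $O(n\cdot|V|^2\cdot|E|)$, so Theorem 1 implies Theorem 2 of [6].

The dependence on $n$ cannot be made sublinear. Take the path $s\to u\to r$ with $c_{su}=3$, and switch $c_{ur}$ between $1$ and $2$ each time the algorithm stops. Every switch is a reset that activates $u$, so $n$ switches force at least $n$ basic operations.

## 5 Conclusion

We proved the correctness and complexity of the RIPR algorithm from one cut lemma and one potential function. The resulting bound is linear in the number of adaptations, as the simulations of [6] suggested. The proof uses only that a reset produces a pre-flow, saturates the pairs leaving $s$, and raises $s$ by $\Delta$. It therefore also applies when one reset handles any number of simultaneous capacity changes.

We have not determined whether the factor $|V|^2|E|$ per adaptation is necessary over long sequences of single-link changes. Executions in which nodes act on outdated information about their neighbors lie outside the atomic model and would need a separate analysis.
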